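# A cube-root law for multi-scale rank selection in AJIVE with low, comparable ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle-Based Joint and Individual Variation Explained (AJIVE) screens out noise with a random direction bound. The bound is calibrated for one vector of initial ranks, but users are advised to try several. We determine the cost of that search for any fixed number of independent, rotation-invariant data blocks. The initial ranks lie between $wR$ and $R$ for a fixed $w\in(0,1)$, the number of subjects is at least $R^\nu$ with $\nu>7/3$, and $R\to\infty$. Rank vectors closer than $R^{2/3-\delta}$ give asymptotically the same test. Those farther apart than $R^{2/3+\delta}$ give asymptotically pairwise independent tests. Both statements hold at polynomially small significance levels. A search over all $N$ rank vectors therefore costs a factor $N^{1/3+o(1)}$ in significance level. This correction suffices, and no choice of cutoffs improves its exponent. An example shows that the uncorrected search can produce a false joint component that survives every step of AJIVE.

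## 1. Introduction

When several data blocks are measured on the same subjects, a basic question is whether they share any variation. Lock et al. [1] posed it as a decomposition into joint and individual components. The AJIVE method of Feng et al. [2] truncates each block at an initial rank and looks for nearly common directions in the resulting score subspaces. A direction is selected if it passes a perturbation (Wedin) bound and a *random direction bound*. The latter is intended to exclude pure noise with 95% confidence.

That confidence holds for fixed ranks. However, [2] recommends trying several initial ranks, and both of its data analyses choose them after inspecting the angle diagnostics. It also notes that over-specified ranks can make the Wedin bound uninformative, and leaves further analysis open. Selection then rests on the random direction bound, as it did in the breast cancer study of Carmichael et al. [3].

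We find the cost of choosing ranks in this way, for large, comparable ranks and many subjects. With $K$ blocks and ranks of order $R$ there are on the order of $R^K$ choices. They behave like $R^{K/3+o(1)}$ separate tests. More generally, the cost of searching any set of such choices is its covering number at scale $R^{2/3}$, up to a factor $R^{o(1)}$.

Later work has sharpened the AJIVE bounds [4, 5], replaced them by an alignment test [6], and studied estimation error [7]. To our knowledge, none of it treats ranks selected from the angles. For two blocks the random direction bound is Roy's largest root test, whose Tracy–Widom approximation at a given pair of ranks is due to Johnstone [8].

The closest mathematical work concerns nested minors of one Wigner matrix. The scale $R^{2/3}$ appears for the Gaussian unitary ensemble in Forrester and Nagao [9] and in the law of fractional logarithm of Paquette and Zeitouni [10]. Bao et al. [11, 12] extended the transition and the law to Wigner matrices. Our plan of combining short-range persistence with tail decorrelation comes from these papers. Their results have one rank parameter. Here there are $K$, the submatrices need not be nested, and whole diagonal blocks vanish. We also compare exact $p$-values without using an asymptotic formula for their tails. The proofs adapt the barrier method of [13, 14] and the idea of driving two spectra by common randomness [15].

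### 1.1. Toy example

Let $X_k=2u_kv_k^\top+E_k$ be $d\times n$ matrices, $k=1,\dots,K$. The $u_k$ are fixed unit vectors, the $v_k$ are uniform unit vectors, and the entries of $E_k$ are $\mathcal N(0,1/d)$, all independent. Each block has one individual component, and there is no joint component.

Suppose the analyst tries all initial ranks between $R/2$ and $R$, with $n\ge R^{5/2}$ and $d$ sufficiently large relative to $n$. At any one choice, AJIVE reports a joint component with probability $0.05+o(1)$. With probability tending to one, some choice gives a reported joint component whose $p$-value is $R^{-K/3+o(1)}$. Details are in Appendix B.

Section 2 gives the model, the comparison of two rank vectors, and the steps of the argument. Section 3 derives the lower bound and the matching correction. Proofs are in Appendix A.

## 2. Multi-scale segmentation

### 2.1. Population model

We work under the null hypothesis that defines the random direction bound. The blocks $X_1,\dots,X_K$ have $n$ columns and are independent. The law of each is invariant under right multiplication by orthogonal matrices, and its first $R+1$ singular values are almost surely distinct. The matrices $V_k$ of the first $R$ right singular vectors, with random signs, are then independent uniform orthonormal frames.

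Fix $K\ge2$, $w\in(0,1)$ and $\nu>7/3$. Throughout,
$$
R\to\infty,\qquad n\ge R^\nu,\qquad \mathcal W=\{r\in\mathbb Z^K: wR\le r_k\le R\text{ for all }k\}. \tag{1}
$$

For $r\in\mathcal W$, let $M_r$ stack the first $r_k$ rows of each $V_k^\top$. Let $\sigma^2(r)$ be its largest squared singular value, and let $p_r$ be the exact upper-tail $p$-value of $\sigma^2(r)$. Each $p_r$ is uniform. Apart from simulation error, a direction passes the random direction bound at ranks $r$ exactly when $p_r\le0.05$. Write $|r-r'|=\max_k|r_k-r'_k|$.

An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $D$, it fails with probability at most $R^{-D}$ for large $R$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le R^\varepsilon y$ w.o.p. for every $\varepsilon>0$. Estimates are uniform in $n$, ranks and levels. The positive constants $c,C$ may change between occurrences.

**Theorem 1.** *Assume the null model and (1). Fix $\delta,\kappa,D>0$, and let $r,r'\in\mathcal W$ and $\alpha,\alpha'\in[R^{-D},1/10]$.*

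*(i) If $|r-r'|\le R^{2/3-\delta}$, then w.o.p. $p_r\le\alpha$ implies $p_{r'}\le(1+\kappa)\alpha$.*

*(ii) If $|r-r'|\ge R^{2/3+\delta}$, then $\Pr(p_r\le\alpha,\ p_{r'}\le\alpha')=\{1+o(1)\}\alpha\alpha'$.*

Thus a significant result produced by noise persists under small changes of rank, and such persistence is no further evidence of joint structure. A prespecified large change in just one block gives an asymptotically independent test on the same data.

The proof has three steps.

### 2.2. Step 1: Reduction to one block

Let $H$ be a symmetric $KR\times KR$ matrix whose $K$ diagonal $R\times R$ blocks vanish. Its other entries above the diagonal are independent $\mathcal N(0,1/R)$. Let $H_r$ retain the first $r_k$ indices of each block, and let $\lambda(r)$ be its largest eigenvalue. Put $\ell(r)=\sqrt{n/R}\,\{\sigma^2(r)-1\}$.

**Lemma 1.** *There are $a>0$ and a coupling such that $\max_{r\in\mathcal W}|\ell(r)-\lambda(r)|\prec R^{-2/3-a}$.*

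Now fix all ranks except $r_k=m$, and write $\lambda_m=\lambda(r)$. After reordering,
$$
H_r=\begin{pmatrix}H_0&B_m\\B_m^\top&0\end{pmatrix}.
$$
Let $h$ be the largest eigenvalue of $H_0$. For $x>h$, define
$$
S_m(x)=B_m^\top(x-H_0)^{-1}B_m,\qquad g_m(z)=R^{-1}\operatorname{tr}\{z-S_m(x)\}^{-1}.
$$
Denote the decreasing eigenvalues of $S_m(x)$ by $\mu_{m,i}(x)$, or simply $\mu_i$. They are nonincreasing in $x$. By Schur complementation,
$$
\#\{\text{eigenvalues of }H_r\text{ above }x\}=\#\{i:\mu_{m,i}(x)>x\}. \tag{2}
$$
The matrix $S_m(x)$ has an orthogonally invariant law, and lowering $m$ takes a principal minor. Given $H_0$, it is a sample covariance matrix, which yields the following estimates.

**Lemma 2.** *There is a deterministic interval $\mathcal I\subset[c,C]$ such that, w.o.p., $\min\mathcal I\ge h+c$ and every $\lambda_m$, $wR\le m\le R$, lies in $\mathcal I$ at distance at least $c$ from its ends.*

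*There are deterministic functions $e_m(x),s_m(x)\in[c,C]$, with bounded derivatives up to order two in $(m/R,x)$, such that $\partial e_m/\partial x\le0$ and $\partial e_m/\partial(m/R)=1/s_m$. Uniformly for $x\in\mathcal I$:*

*(a) For $i\le cR$, $\mu_i-\gamma_i\prec R^{-2/3}i^{-1/3}$, where $\gamma_i$ is deterministic and $e_m-\gamma_i\asymp(i/R)^{2/3}$.*

*(b) If $\tilde\mu$ is an independent copy of the spectrum, then $\mu_i-\tilde\mu_i\prec R^{-1/2}$ for all $i$.*

*(c) For small fixed $\varepsilon>0$, $g_m(e_m+\mathrm iR^{-2/3+\varepsilon})=s_m+O(R^{-1/3+\varepsilon})$ w.o.p.*

*(d) For large $R$, $\sup_y\Pr(|\mu_1-y|\le cR^{-2/3})\le1/10$.*

The next lemma converts eigenvalue errors into relative errors of tail probabilities.

**Lemma 3.** *Fix $a,D>0$. If $R^{-D}\le\Pr\{\lambda(r)>t\}\le1/2$, then*
$$
\Pr\{\lambda(r)>t\pm R^{-2/3-a}\}=\{1+o(1)\}\Pr\{\lambda(r)>t\}.
$$

### 2.3. Step 2: Nearby ranks

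Removing $L$ components moves $\lambda(r)$ by order $L/R$. This can be far larger than its fluctuation scale $R^{-2/3}$, but the movement is almost deterministic.

**Lemma 4.** *For each $\delta>0$ there is $a>0$ such that, if $r,r'\in\mathcal W$ and $|r-r'|\le R^{2/3-\delta}$, then*
$$
\lambda(r)-\lambda(r')-d(r,r')\prec R^{-2/3-a}
$$
*for a deterministic number $d(r,r')$.*

### 2.4. Step 3: Distant ranks

After many components are removed, the new leading eigenvector is spread over many old ones. The old spectrum can then be replaced by an independent copy with negligible effect.

**Lemma 5.** *For each $\delta>0$ there is $a>0$ with the following property. Let $r,r'\in\mathcal W$ satisfy $r_k\ge r'_k+R^{2/3+\delta}$ for some $k$. Put $\Delta=R^{-2/3-a}$ and $T_r(t)=\Pr\{\lambda(r)>t\}$. For every fixed $D$, large $R$, and all $t,x$,*
$$
T_r(t)T_{r'}(x+\Delta)-R^{-D}\le\Pr\{\lambda(r)>t,\ \lambda(r')>x\}\le T_r(t)T_{r'}(x-\Delta)+R^{-D}.
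$$

The remaining coordinates of $r$ and $r'$ need not be ordered.

## 3. Multiple testing perspective

For a nonempty deterministic set $\mathcal C\subset\mathcal W$, let $N(\mathcal C)$ count the cells of the grid of side $R^{2/3}$ that meet $\mathcal C$.

**Theorem 2.** *Assume the null model and (1), and fix $\varepsilon>0$.*

*(i) Uniformly in $\mathcal C$,*
$$
\Pr\Big\{R^{-\varepsilon}\le N(\mathcal C)\min_{r\in\mathcal C}p_r\le R^{\varepsilon}\Big\}\to1.
$$
*In particular, $\min_{r\in\mathcal W}p_r=|\mathcal W|^{-1/3+o(1)}$ in probability.*

*(ii) Suppose deterministic levels $\alpha_r$ satisfy $\Pr(p_r\le\alpha_r\text{ for some }r\in\mathcal W)\le0.05$. Then, for large $R$,*
$$
\frac1{|\mathcal W|}\sum_{r\in\mathcal W}\alpha_r\le R^{-K/3+\varepsilon}.
$$

*(iii) Let $R^\varepsilon/N(\mathcal C)\le\alpha\le1/10$. For every test $\phi$ based on the full data, with values in $[0,1]$,*
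$$
\min_{r\in\mathcal C}\mathbb E(\phi\mid p_r\le\alpha)\le\mathbb E\phi+o(1).
$$

Part (i) supplies the correction. Using level $R^{-\varepsilon}/N(\mathcal C)$ makes the probability of a false selection tend to zero, however the ranks are picked from $\mathcal C$. For the full search this replaces the Bonferroni order $R^{-K}$ by $R^{-K/3-\varepsilon}$.

Part (ii) shows that no allocation of cutoffs improves the exponent. Part (iii) applies to arbitrary procedures. If the only departure from the null is that some unspecified rank vector is significant at level $\alpha$, then no test detects it.

The corrected cutoff is close to the original one. By (8) below and Lemma 1, the critical value of $\sigma^2(r)-1$ changes by a relative amount at most $R^{-2/3+o(1)}$. Ranks chosen from scree plots alone need no correction, because the singular values are independent of the frames under the null.

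These results are asymptotic, and they do not identify constants or logarithmic factors. Part (ii) also constrains any search containing $\mathcal W$, such as all ranks up to $R$. Sufficiency of the correction is proved only within $\mathcal W$. We do not treat ranks proportional to $n$, or false selections in the presence of true joint components.

## Appendix A. Proofs

We use standard Gaussian concentration and extreme singular value bounds. In particular, $\|H\|\le C$ w.o.p. The following published result is the main external input. Its local law and rigidity statements are from [16, 17], and its limit law is from [18].

**Theorem A.** *Let $B$ be $p\times m$ with independent $\mathcal N(0,1/R)$ entries, where $p,m\asymp R$. Let $\Sigma$ be deterministic and symmetric, with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ in $[c,C]$. Define*
$$
f(s)=\frac{m}{Rs}+\frac1R\sum_i\frac{\sigma_i}{1-\sigma_is}.
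$$
*Let $s_*$ minimize $f$ on $(0,1/\sigma_1)$, put $e=f(s_*)$, and assume $\sigma_1s_*\le1-c$. Let $\varrho$ be the deformed Marchenko–Pastur measure of mass $m/R$, whose transform $g(z)=\int(z-u)^{-1}d\varrho(u)$ solves $f(g(z))=z$. Its upper edge is $e$. Define $\gamma_i$ by $\varrho[\gamma_i,\infty)=i/R$.*

*For some $c'>0$, the eigenvalues of $B^\top\Sigma B$ satisfy $\mu_i-\gamma_i\prec R^{-2/3}i^{-1/3}$ for $i\le c'R$. For $|\operatorname{Re}z-e|\le c'$ and $R^{-2/3}\le\operatorname{Im}z\le1$,*
$$
R^{-1}\sum_i(z-\mu_i)^{-1}-g(z)\prec(R\operatorname{Im}z)^{-1}.
$$
*After multiplication by a deterministic factor bounded above and away from zero, $R^{2/3}(\mu_1-e)$ converges to the real Tracy–Widom law.*

These statements hold along every admissible sequence, and hence uniformly.

### Proof of Lemma 1

Write $V_k=G_k(G_k^\top G_k)^{-1/2}$, with independent standard Gaussian $n\times R$ matrices $G_k$. Take the polar decomposition $[V_1,\dots,V_{k-1}]=O\Gamma^{1/2}$. Then
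$$
\sqrt{n/R}\,[V_1,\dots,V_{k-1}]^\top V_k
=\Gamma^{1/2}\,\frac{O^\top G_k}{\sqrt R}\,(G_k^\top G_k/n)^{-1/2}.
$$
The middle factor has independent $\mathcal N(0,1/R)$ entries and is independent of $G_1,\dots,G_{k-1}$. Use it as the part of block column $k$ of $H$ above the diagonal.

By induction on $k$, both outer factors are $I+O(\sqrt{R/n})$ w.o.p. Hence every $\sqrt{n/R}\,(M_rM_r^\top-I)$ is within $C\sqrt{R/n}$ of $H_r$ in operator norm. The claim follows since $\nu>7/3$. ∎

### Proof of Lemma 2

*The interval.* Let $u$ be a leading unit eigenvector of $H_0$. Then $b=\|B_m^\top u\|\ge c$ w.o.p. Restricting $H_r$ to the span of $(u,0)$ and $(0,B_m^\top u)$ gives
$$
\lambda_m\ge\{h+(h^2+4b^2)^{1/2}\}/2\ge h+c.
$$
Also $h\ge0$ and $h-\mathbb Eh\prec R^{-1/2}$. This gives $\mathcal I$. On $\mathcal I$, the derivative of $S_m(x)$ has norm at most $C$ w.o.p. Thus (2) implies
$$
|\lambda_m-x|\le|\mu_{m,1}(x)-x|\le C|\lambda_m-x|. \tag{3}
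$$

*Regularity.* We apply Theorem A conditionally on $H_0$, with $\Sigma=(x-H_0)^{-1}$. If $h_i$ are the eigenvalues of $H_0$, then
$$
f(s)=\frac m{Rs}+\frac1R\sum_i\frac1{x-s-h_i}.
$$
To check the hypothesis, we prove the following by induction on the number of blocks.

(Q) There is $c>0$ such that, for each small fixed $\eta>0$, w.o.p. at least $c\eta^{3/2}R$ eigenvalues lie within $\eta$ of the largest.

For one block the matrix is zero, so (Q) holds. Assume it for $H_0$. At the minimizer,
$$
\frac m{Rs_*^2}=\frac1R\sum_i(x-s_*-h_i)^{-2}.
$$
If $x-s_*-h\le\eta$ with $\eta$ small, then $s_*\ge c$. The left side is then at most $C$, while the right side is at least $c\eta^{-1/2}$. This is impossible for a sufficiently small fixed $\eta$. Hence $x-s_*-h\ge c$, which is the hypothesis of Theorem A. Moreover, $m/(Rs_*)\le f\{(x-h)/2\}\le C$. So $s_*\ge c$ and $f''(s_*)\ge c$.

*Deterministic centering.* The statistic $R^{-1}\operatorname{tr}F(H_0)$ is $O(1/R)$-Lipschitz in the underlying standard Gaussians whenever $F$ has bounded Lipschitz constant. Apply concentration to Lipschitz truncations of $F(u)=(z-u)^{-1}$, using a net of bounded $z$ with $\operatorname{Re}z\ge\mathbb Eh+c$. W.o.p. all these statistics are within $(\log R)/R$ of their means.

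Fix one realization of $H_0$ with this property and the preceding ones. Let $f^0$ be its function $f$, and define $s_m,e_m,\gamma_i$ from it. The implicit function theorem gives the stated derivative bounds. Differentiating the minimum gives the stated sign and identity.

On a complex disc of radius $c$ about $s_m$ we have $\beta:=\sup|f-f^0|\prec R^{-1}$. If $\beta>0$, put $f_\zeta=f^0+\zeta(f-f^0)/\beta$; otherwise put $f_\zeta=f^0$. For complex $|\zeta|\le c$, this function has a nondegenerate critical point near $s_m$, with critical value $e(\zeta)$. The equation
$$
f_\zeta(s)=e(\zeta)+u^2
$$
has a bounded holomorphic solution $s(u,\zeta)$ on a fixed neighborhood of $(0,0)$, with $|\partial_us|\ge c$. At $\zeta=0$ and $\zeta=\beta$, Stieltjes inversion gives, for the appropriate sign of $u$,
$$
\varrho[e(\zeta)-y,e(\zeta)]
=\int_0^y\frac{s(\mathrm i\sqrt v,\zeta)-s(-\mathrm i\sqrt v,\zeta)}{2\pi\mathrm i}\,dv
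=y^{3/2}A(y,\zeta).
$$
Here $A$ is holomorphic, with modulus bounded above and away from zero.

Inverting $yA(y,\zeta)^{2/3}=(i/R)^{2/3}$ shows that $e_m-\gamma_i\asymp(i/R)^{2/3}$. It also shows that the quantiles are bounded holomorphic functions of $\zeta$. By Cauchy's estimate, the quantiles, edges and minimizers for $f$ and $f^0$ differ by $O(\beta)$. The same local solution gives $g(z)=s_*+O(|z-e|^{1/2})$. Theorem A now proves (a) and (c). Continuity of the Tracy–Widom distribution proves (d).

*Closing the induction.* Take $x$ to be the median of $\lambda_m$, so that $\lambda_m-x\prec R^{-1/2}$. By (3) and (a), w.o.p. $\mu_i(x)>x-\eta/2$ for $i\le c\eta^{3/2}R$. Monotonicity and (2), applied at $x-\eta/2$, give (Q) for $H_r$.

Finally, on the convex set $\{\|H_r\|\le C,\ h\le x-c\}$, each $\mu_i$ is $O(R^{-1/2})$-Lipschitz in the standard Gaussians. Lipschitz extension and concentration prove (b). ∎

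### Proof of Lemma 3

By (3) and Lemma 2(d), every interval of length $cR^{-2/3}$ has probability at most $1/8$ under the law of $\lambda(r)$.

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [19] says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski convex combinations of convex sets. Since $\lambda(r)$ is convex in $H$, the function
$$
z(t)=\Phi^{-1}(\Pr\{\lambda(r)\le t\})
$$
is concave.

Let $t_0$ be the lower quartile. Then $z(t_0-cR^{-2/3})\ge\Phi^{-1}(1/8)$, so the slope of $z$ on $[t_0,\infty)$ is at most $CR^{2/3}$. The values of $t$ in the lemma satisfy $t\ge t_0+cR^{-2/3}$ and $0\le z(t)\le C\sqrt{\log R}$. A shift of $R^{-2/3-a}$ changes $z(t)$ by $O(R^{-a})$. It therefore changes $1-\Phi(z(t))$ by a factor $1+o(1)$. ∎

### Proof of Lemma 4

We may assume $\delta<1/6$. By changing one coordinate at a time, it suffices to compare $\lambda_m$ and $\lambda_{m-L}$ for $L\le R^{2/3-\delta}$. First fix $x\in\mathcal I$.

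*A regularized edge.* Consider $S_j(x)$ for $m-L\le j\le m$, and a small fixed $\varepsilon>0$. By Lemma 2(a), w.o.p. both $\mu_1-\mu_i$ and $e_j-\mu_i$ are at least $c(i/R)^{2/3}$ for $i>R^\varepsilon$.

Let $0<\omega-\mu_1\le R^{-2/3}$. Compare $g_j(\omega)$ term by term with the value in Lemma 2(c). The terms with $i>R^\varepsilon$ differ in total by at most
$$
CR^{-1}R^{-2/3+\varepsilon}\sum_i(i/R)^{-4/3}\le CR^{-1/3+\varepsilon}.
$$
The other terms contribute at most $R^{-1/3}$ at the complex argument. Consequently,
$$
g_j(\omega)=s_j+\frac1R\sum_{i\le R^\varepsilon}\frac1{\omega-\mu_i}+O(R^{-1/3+\varepsilon}),
\qquad
\sum_i(\omega-\mu_i)^{-2}\prec(\omega-\mu_1)^{-2}. \tag{4}
$$

Put $\theta=R^{-1/3+\delta/4}$ and $\bar s=s_m+2\theta$. Define $\omega_j>\mu_{j,1}$ by $g_j(\omega_j)=\bar s$. Since $|s_j-s_m|\le CL/R=o(\theta)$, (4) gives, w.o.p.,
$$
(3R\theta)^{-1}\le\omega_j-\mu_{j,1}\prec(R\theta)^{-1}=R^{-2/3-\delta/4}. \tag{5}
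$$

*One step.* Given the spectra of $S_m,\dots,S_j$, the matrix $S_j$ is still orthogonally invariant. The successive spectra can therefore be generated by compressing $\operatorname{diag}(\mu_i)$ to the hyperplane orthogonal to a fresh standard Gaussian vector $\xi$. By Cramer's rule, the ratio of successive characteristic polynomials is proportional to
$$
F(z)=R^{-1}\sum_i\xi_i^2/(z-\mu_i).
$$
Thus $g_{j-1}=g_j+F'/(RF)$. Set
$$
b_j=\frac1R\sum_i(\omega_j-\mu_i)^{-2},\qquad
\chi_j=\frac1{Rb_j}\sum_i\xi_i^2(\omega_j-\mu_i)^{-2}.
$$

Bernstein's inequality, (4) and (5) give $F(\omega_j)=\bar s+O_\prec(\theta)$. For $0\le u\le R^{-1+\varepsilon}$, replacing $\omega_j$ by $\omega_j-u$ changes each $\omega_j-\mu_i$ by a relative amount $O(R^\varepsilon\theta)$. Hence, w.o.p.,
$$
g_{j-1}(\omega_j-u)-\bar s
=b_j\Big[u\{1+O(R^\varepsilon\theta)\}-\frac{\chi_j}{R\bar s}\{1+O(R^\varepsilon\theta)\}\Big].
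$$
As $\chi_j\prec1$, the root lies in this range, and
$$
\omega_j-\omega_{j-1}=\chi_j/(R\bar s)+O_\prec(\theta/R).
$$

Conditionally on the past, $\chi_j$ is a convex combination of independent $\chi_1^2$ variables. The $\chi_j-1$ are therefore martingale differences with uniformly subexponential conditional tails. Summing gives
$$
\omega_m-\omega_{m-L}=L/(R\bar s)+O_\prec(\sqrt L/R+L\theta/R). \tag{6}
$$
Lemma 2 also gives $e_m-e_{m-L}=L/(R\bar s)+O(L\theta/R)$. With $D_j(x)=\mu_{j,1}(x)-e_j(x)$, equations (5) and (6) yield
$$
D_m(x)-D_{m-L}(x)\prec R^{-2/3-\delta/4}. \tag{7}
$$

*Return to $\lambda$.* Lemma 2(a) and a net give $\sup_{\mathcal I}|D_j|\prec R^{-2/3}$. The function $\mu_{j,1}(x)$ is convex, and $e_j''$ is bounded. Comparing derivatives with chords of length $R^{-1/3}$ shows that $D_j$ has Lipschitz constant $O_\prec(R^{-1/3})$ away from the ends of $\mathcal I$.

We have $\lambda_j-e_j(\lambda_j)=D_j(\lambda_j)$, and $x-e_j(x)$ has slope at least one. So there is a unique deterministic $t_j\in\mathcal I$ with $e_j(t_j)=t_j$, and
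$$
\lambda_j-t_j=\frac{D_j(t_j)}{1-e_j'(t_j)}+O_\prec(R^{-1})=O_\prec(R^{-2/3}). \tag{8}
$$
Both $t_j$ and the denominator change by $O(L/R)$ between $j=m$ and $j=m-L$. Apply (7) at $x=t_m$ and use the Lipschitz bound. This gives
$$
(\lambda_m-t_m)-(\lambda_{m-L}-t_{m-L})\prec R^{-2/3-\delta/4}. \qquad ∎
$$

### Proof of Lemma 5

We may assume $\delta<1/12$. We may also assume $x\in\mathcal I$, since otherwise the events involving $x$ all hold or all fail w.o.p. Put
$$
L=\lfloor R^{2/3+\delta}\rfloor,\qquad m=r'_k+L\le r_k,\qquad J=\lfloor R^{\delta/2}\rfloor.
$$
Form $S_m(x)$ using the ranks $r'_l$ in all blocks $l\ne k$, and let $\mu$ be its spectrum. On the negligible event $h\ge x$, set $S_m(x)=0$.

*Replacing the spectrum.* Rotating the first $m$ coordinates of block $k$ preserves the law of $H$ and the value of $\lambda(r)$. It conjugates $S_m(x)$. Thus $(\lambda(r),\mu_{m-L,1})$ has the law of $(\lambda(r),\Psi(\mu,U))$, where
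$$
\Psi(\mu,U)=\max_{v\in U,\ \|v\|=1}\sum_i\mu_iv_i^2
$$
and $U\subset\mathbb R^m$ is an independent uniform subspace of codimension $L$.

Let $\tilde\mu$ be a copy of $\mu$ independent of everything else. Then $\Psi(\tilde\mu,U)$ is independent of $\lambda(r)$. We will show that
$$
\Psi(\mu,U)-\Psi(\tilde\mu,U)\prec R^{-2/3-\delta/6}. \tag{9}
$$
Together with (2) and monotonicity in $x$, this proves the lemma for any $a<\delta/6$.

By symmetry it suffices to bound the difference in (9) from above. If $v$ is the maximizer for $\mu$, that difference is at most $\sum_i|\mu_i-\tilde\mu_i|v_i^2$. We split this sum into three ranges.

For $J<i\le cR$, Lemma 2(a) bounds the contribution by $O_\prec(R^{-2/3}J^{-1/3})$, as required.

For $i>cR$ we have $\mu_1-\mu_i\ge c$ w.o.p. Applying Lemma 2 at $m$ and $m-L$ gives
$$
\sum_{i>cR}v_i^2\le C\{\mu_1-\Psi(\mu,U)\}\prec L/R.
$$
By Lemma 2(b), this range contributes $O_\prec(R^{-5/6+\delta})$, which is also sufficient.

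For $i\le J$ we will prove that, w.o.p.,
$$
v_i^2\le CJ^{1/3}R^{-\delta}. \tag{10}
$$
This range then contributes $O_\prec(R^{-2/3}J^{4/3}R^{-\delta})=O_\prec(R^{-2/3-\delta/3})$, completing (9).

*Proof of (10).* Write $\Lambda=\operatorname{diag}(\mu)$ and $U=\ker G^\top$, where $G$ is an independent standard Gaussian $m\times L$ matrix with rows $G_i^\top$. Let $(\mu'_b,v^b)$ be the eigenpairs of the compression of $\Lambda$ to $U$, with $v^1=v$. Define $y_b\in\mathbb R^L$ by
$$
\Lambda v^b=\mu'_bv^b+Gy_b.
$$

In the original coordinates, the residual map $v\mapsto P_{U^\perp}\Lambda v$ is $v\mapsto\bar B^\top\Sigma B_{m-L}v$. Here $\Sigma=(x-H_0)^{-1}$, and $\bar B$ consists of the last $L$ columns of $B_m$. On the span of the first $J$ eigenvectors of $S_{m-L}$, w.o.p.,
$$
\|\Sigma B_{m-L}v\|^2\ge c\,v^\top S_{m-L}v\ge c\|v\|^2.
$$
The Gaussian matrix $\bar B$ is independent of $(H_0,B_{m-L})$, and $L/J\to\infty$. The residual map on this span therefore has smallest singular value at least $c\sqrt{L/R}$ w.o.p. Since $\|G\|\le C\sqrt R$ w.o.p.,
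$$
\sigma_{\min}([y_1,\dots,y_J])\ge c\sqrt L/R. \tag{11}
$$

Put $\eta=(J/R)^{2/3}$ and $z=e_{m-L}+\mathrm i\eta$. By Lemma 2(a), $|z-\mu'_b|\le C\eta$ for $b\le J$ w.o.p. Define
$$
Q=\{G^\top(z-\Lambda)^{-1}G\}^{-1},\qquad Y=(z-\Lambda)^{-1}GQ.
$$
Direct calculation gives
$$
G^\top Y=I,\qquad \operatorname{Im}Q=\eta Y^*Y,\qquad (z-\mu'_b)(v^b)^\top Y=y_b^\top.
$$
It follows that
$$
\operatorname{Im}Q\succeq\eta\sum_{b\le J}\frac{y_by_b^\top}{|z-\mu'_b|^2}.
$$
By (11), $\operatorname{Im}Q$ has at least $J$ eigenvalues above $cL/(R^2\eta)$ w.o.p.

Define $Q_i$ in the same way after deleting index $i$ from $\Lambda$ and row $i$ from $G$. Then $\operatorname{Im}Q_i$ is positive semidefinite, and it differs from $\operatorname{Im}Q$ by a matrix of rank at most two. It therefore has at least $J-2$ such eigenvalues w.o.p. Since $G_i$ is independent of $Q_i$, a chi-squared lower tail bound gives
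$$
G_i^\top(\operatorname{Im}Q_i)G_i\ge cJL/(R^2\eta)\quad\text{w.o.p.}
$$

Finally, compute diagonal entry $i$ of the inverse of $\begin{pmatrix}z-\Lambda&G\\G^\top&0\end{pmatrix}$ in two ways. Its upper left block is the resolvent of the compression to $U$, so Schur's formula gives
$$
\sum_b\frac{(v_i^b)^2}{z-\mu'_b}=\frac1{z-\mu_i+G_i^\top Q_iG_i}.
$$
The imaginary part of the left side has modulus at least $v_i^2/(C\eta)$. The right side has modulus at most $CR^2\eta/(JL)$. Thus $v_i^2\le CR^2\eta^2/(JL)$, which is (10). ∎

### Proof of Theorem 1

Let $q_r$ be the upper-tail $p$-value of $\lambda(r)$. Suppose $Y$ has a continuous law and differs from $\lambda(r)$ by a constant plus $O_\prec(R^{-2/3-a})$. Let $p_Y$ be its upper-tail $p$-value. For small fixed $\kappa>0$ and polynomially bounded below $\alpha\le1/4$, we claim that w.o.p.
$$
q_r\le(1-\kappa)\alpha\ \Longrightarrow\ p_Y\le\alpha\ \Longrightarrow\ q_r\le(1+\kappa)\alpha. \tag{12}
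$$

Take the constant to be zero, and put $\Delta=R^{-2/3-a/2}$. Choose $t$ with $T_r(t)=(1+\kappa)\alpha$. Lemma 3 gives
$$
\Pr(Y>t+\Delta)\ge T_r(t+2\Delta)-o(\alpha)>\alpha.
$$
Hence $p_Y\le\alpha$ forces $Y\ge t+\Delta$, and so $\lambda(r)\ge t$ w.o.p. The first implication follows in the same way with the signs reversed.

For (i), Lemmas 1 and 4 allow us to apply (12) to both $\ell(r)$ and $\ell(r')$, comparing each with $\lambda(r')$. Since $\kappa$ is arbitrary, the claim follows.

For (ii), exchange $r$ and $r'$ if necessary. Lemmas 3 and 5 give the claim for $q_r,q_{r'}$. Lemma 1 and (12) transfer it to $p_r,p_{r'}$ as $\kappa\downarrow0$. ∎

### Proof of Theorem 2

Fix $\delta<\varepsilon/(4K)$. Cover $\mathcal C$ by at most $CR^{K\delta}N(\mathcal C)$ cells of side $R^{2/3-\delta}$, and choose a point of $\mathcal C$ in each nonempty cell. Theorem 1(i) and a union bound give
$$
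\Pr\Big\{\min_{\mathcal C}p_r\le R^{-\varepsilon}/N(\mathcal C)\Big\}\le CR^{K\delta-\varepsilon}+o(1)\to0.
$$

Next let $\mathcal C'$ be a set whose points are at least $R^{2/3+\delta}$ apart. For levels $\alpha_r\in[R^{-K-1},1/10]$, put
$$
Z=\sum_{r\in\mathcal C'}\mathbf 1\{p_r\le\alpha_r\},\qquad A=\mathbb EZ=\sum_{r\in\mathcal C'}\alpha_r.
$$
Theorem 1(ii) and the Cauchy–Schwarz inequality give
$$
\operatorname{var}Z\le A+o(A^2),\qquad \Pr(Z>0)\ge\frac{A}{1+\{1+o(1)\}A}. \tag{13}
$$

A maximal separated subset of $\mathcal C$ has at least $cR^{-K\delta}N(\mathcal C)$ points. If $N(\mathcal C)>R^\varepsilon$, take $\alpha_r=R^{\varepsilon/2}/N(\mathcal C)$. Then $A\to\infty$, which proves the upper inequality in (i). If $N(\mathcal C)\le R^\varepsilon$, that inequality is trivial.

For (ii), every $\alpha_r$ is at most $0.05$. Levels below $R^{-K-1}$ have total $o(1)$ and may be discarded. Partition $\mathcal W$ into residue classes modulo $\lceil R^{2/3+\delta}\rceil$ in each coordinate. By (13), the levels in each class sum to at most $1/19+o(1)$. Summing over classes and dividing by $|\mathcal W|\asymp R^K$ proves (ii).

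For (iii), use a maximal separated subset and $\alpha_r=\alpha$. The uniform mixture of the conditional laws has density $Z/A$ with respect to the null. Since $A\to\infty$, (13) gives $\mathbb E|Z/A-1|\to0$. The average of the conditional expectations of $\phi$ is therefore at most $\mathbb E\phi+o(1)$. ∎

## Appendix B. Details of the toy example

The blocks are independent and right-invariant, so they satisfy the null model. The law of their frames does not depend on $d\ge n$. For fixed $n$, as $d\to\infty$,
$$
X_k^\top X_k-(I+4v_kv_k^\top)\to0
$$
in probability. Thus $\sigma_1(X_k)^2\to5$, and all other singular values tend to one.

For $r_k\ge2$, every resampled Wedin ratio of [2] is at least $\sigma_n(X_k)/\sigma_2(X_k)\to1$. The Wedin cutoff for $\sigma^2(r)$ tends to zero, whereas $\sigma^2(r)\ge1$. The leading direction therefore passes it.

Let $v$ be the leading right singular vector of $M_r$. Almost surely, including block $k$ strictly increases the largest singular value. So $v$ has a nonzero projection on the selected score subspace of that block. Rotation invariance within the subspace shows that $v$ has nonzero inner product with the first column $\tilde v_k$ of $V_k$, almost surely. Now
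$$
\|X_kv\|^2\ge\sigma_n(X_k)^2+\{\sigma_1(X_k)^2-\sigma_n(X_k)^2\}\langle v,\tilde v_k\rangle^2.
$$
With probability tending to one as $d\to\infty$, the right side exceeds $\sigma_2(X_k)^2$ for all $k$ and all $r\in\mathcal W$. The Step 1 threshold of AJIVE is at most $\sigma_2(X_k)$, so $v$ also passes the check in Step 3.

Choose $d=d(n,R)$ sufficiently large. With probability tending to one, AJIVE then reports a joint component exactly at those $r\in\mathcal W$ with $p_r\le0.05$. Theorem 2(i) gives the conclusions of Section 1.1.

## References

[1] E.F. Lock, K.A. Hoadley, J.S. Marron, A.B. Nobel, Joint and individual variation explained (JIVE) for integrated analysis of multiple data types, Ann. Appl. Stat. 7 (2013).

[2] Q. Feng, M. Jiang, J. Hannig, J.S. Marron, Angle-based joint and individual variation explained, J. Multivariate Anal. 166 (2018); arXiv:1704.02060.

[3] I. Carmichael et al., Joint and individual analysis of breast cancer histologic images and genomic covariates, Ann. Appl. Stat. 15 (2021); arXiv:1912.00434.

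[4] J. Prothero et al., Data integration via analysis of subspaces (DIVAS), TEST 33 (2024).

[5] R. Sergazinov, A. Taeb, I. Gaynanova, A spectral method for multi-view subspace learning using the product of projections, arXiv:2410.19125.

[6] K. Kim, S. Jung, Testing and segmentation of joint and individual components in integrative multi-source factor models, arXiv:2610.01313.

[7] Y. Yang, C. Ma, Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices, arXiv:2501.09336.

[8] I.M. Johnstone, Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence, Ann. Statist. 36 (2008).

[9] P.J. Forrester, T. Nagao, Determinantal correlations for classical projection processes, J. Stat. Mech. (2011).

[10] E. Paquette, O. Zeitouni, Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm, Ann. Probab. 45 (2017).

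[11] Z. Bao, G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev, Decorrelation transition in the Wigner minor process, arXiv preprint (2025).

[12] Z. Bao, G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev, Law of fractional logarithm for random matrices, arXiv preprint (2025).

[13] J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012).

[14] N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, Ann. Probab. 41 (2013).

[15] P. Bourgade, L. Erdős, H.-T. Yau, J. Yin, Fixed energy universality for generalized Wigner matrices, Comm. Pure Appl. Math. 69 (2016).

[16] Z. Bao, G. Pan, W. Zhou, Universality for the largest eigenvalue of sample covariance matrices with general population, Ann. Statist. 43 (2015).

[17] A. Knowles, J. Yin, Anisotropic local laws for random matrices, Probab. Theory Related Fields 169 (2017).

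[18] J.O. Lee, K. Schnelli, Tracy–Widom distribution for the largest eigenvalue of real sample covariance matrices with general population, Ann. Appl. Probab. 26 (2016).

[19] A. Ehrhard, Symétrisation dans l'espace de Gauss, Math. Scand. 53 (1983).
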